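# The worst-case conditioning of quasi feedback forms for differential-algebraic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi proportional feedback form of Berger, Ilchmann and Trenn is a block triangular form whose three diagonal blocks are characterized by rank conditions. We determine how ill-conditioned it can be when these conditions hold with a margin. We scale the leading matrix and the generator of the uncontrollable part to norm at most one. We assume that the two Hautus-type conditions hold with margin $\delta\le 1/2$ on the unit disc, and that certain auxiliary norms and inverse margins are at most $\beta\ge1/\delta$. Up to factors polynomial in $\beta$, the worst case over all dimensions is then as follows. Two such systems with different block sizes can be as close as $e^{-1/(2\delta^2)}$, and no closer. The consistency space and the reachable space have Lipschitz constant $e^{1/(2\delta^2)}$ within this class. The best transformation to the decoupled form has condition number $e^{1/\delta^2}$, even if derivative feedback is allowed. The upper bounds do not depend on the size of the system, and the lower bounds are attained by sparse systems with at most one input.

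**Keywords:** differential-algebraic systems, feedback forms, Wong sequences, condition numbers, distance to uncontrollability

## 1. Introduction

We consider differential-algebraic control systems
$$E\dot x(t)=Ax(t)+Bu(t),\qquad E,A\in\mathbb R^{\ell\times n},\quad B\in\mathbb R^{\ell\times m},\tag{1.1}$$
and denote the set of all such triples $[E,A,B]$ by $\Sigma_{\ell,n,m}$.

Berger, Ilchmann and Trenn [2] showed that coordinate changes and proportional feedback bring (1.1) into *quasi P-feedback form* (QPFF). Its diagonal blocks are a completely controllable system, an uncontrollable ODE, and a system with only the zero solution. As for the quasi-Kronecker form [3], the off-diagonal blocks can then be removed by solving Sylvester equations.

The numerical obstacle named in [2, Rem. 3.17] is that ranks are unstable under perturbations. One may therefore hope for a much better result if all rank conditions of the QPFF are known to hold with a margin $\delta$. We show that size-independent bounds then exist, but that they are necessarily exponential in $1/\delta^2$. We also find the exact constants in the exponents.

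The closest earlier work is by Demmel and Kågström [5, 6]. They bound the perturbation of reducing subspaces, including the controllable subspace, through singular values of Sylvester operators, assuming that the perturbation preserves the dimensions. Our bounds use margins of the individual blocks instead, and equality of the dimensions is a conclusion. For an ODE, the margin of the first block, taken over all of $\mathbb C$, is the distance to uncontrollability [7].

Tsiamis and Pappas [12] showed, in the context of system identification, that a margin of order $1/n$ is compatible with effects exponential in $n$, that is, in $1/\delta$. Their upper bounds are exponential in the controllability index. Analytic right inverses, our main tool, are also supplied by the matrix corona theorem, but the general estimate [11] is exponential in the number of rows. To the best of our knowledge, neither size-independent upper bounds nor lower bounds of the present order have been published for the problems treated here.

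In Section 2 we recall the QPFF and define *robust* systems. The definition involves a normalization, the margin $\delta$, and a bound $\beta$ on auxiliary quantities. The statements below concern robust systems, and hold up to factors polynomial in $\beta$.

In Section 3 we show that an accuracy of $e^{-1/(2\delta^2)}$ in the data is sufficient, and in the worst case necessary, to determine the block sizes. For $\delta=0.1$, the lower bound yields two single-input ODEs at distance less than $2\cdot10^{-21}$ whose reachable spaces have different dimensions.

In Section 4 we show that the worst-case condition number of an optimal decoupling is $e^{1/\delta^2}$. The lower bound allows derivative feedback, so it covers the decoupled quasi PD-feedback form of [2] as well. All three blocks are needed for this rate. Without the first or the third block the exponent is halved, and without the second block the bound is polynomial.

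The estimates for Sylvester equations behind both upper bounds are proved in Appendix A.

## 2. Quasi feedback forms with margins

We write $\|M\|$ for the spectral norm, $M^\dagger$ for the Moore–Penrose inverse, and $\operatorname{cond}M=\|M\|\|M^{-1}\|$. The least nonzero singular value is $\sigma(M)=1/\|M^\dagger\|$, which is $\infty$ for a void matrix. A pencil $P(s)=sE-A$ has norm $\|P\|=\|E\|+\|A\|$. Unit vectors of the standard basis are denoted by $e_k$.

The *gap* between two subspaces is the largest distance of a unit vector in either of them to the other. Subspaces with gap less than one have the same dimension.

### 2.1 Feedback transformations and the QPFF

A *PD-feedback transformation* is a map
$$[E,A,B]\mapsto[\,S(ET+BF_D),\ S(AT+BF_P),\ SBV\,]\tag{2.1}$$
with real matrices, where $S,T,V$ are invertible. It is a *P-feedback transformation* if $F_D=0$. In that case it acts on $P(s)=[sE-A,\,-B]$ by
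$$P\mapsto SPR,\qquad R=\begin{bmatrix}T&0\\F_P&V\end{bmatrix}.\tag{2.2}$$
Note that $T^{\pm1}$ and $V^{\pm1}$ are submatrices of $R^{\pm1}$.

The augmented Wong limits $\mathcal V^*$ and $\mathcal W^*$ are the limits of the sequences of preimages
$$\mathcal V^0=\mathbb R^n,\quad\mathcal V^{i+1}=A^{-1}(E\mathcal V^i+\operatorname{im}B),\qquad \mathcal W^0=\{0\},\quad\mathcal W^{i+1}=E^{-1}(A\mathcal W^i+\operatorname{im}B).$$
We call $\mathcal V^*$ the *consistency space* and $\mathcal V^*\cap\mathcal W^*$ the *reachable space*.

**Definition 2.1** (QPFF [2, Def. 3.8]). A system is in QPFF if
$$[E,A,B]=\left[\begin{bmatrix}E_{11}&E_{12}&E_{13}\\0&E_{22}&E_{23}\\0&0&E_{33}\end{bmatrix},\begin{bmatrix}A_{11}&A_{12}&A_{13}\\0&A_{22}&A_{23}\\0&0&A_{33}\end{bmatrix},\begin{bmatrix}B_{11}&0&B_{13}\\0&0&0\\0&0&B_{33}\end{bmatrix}\right]$$
with row sizes $\ell_i$, state sizes $n_i$ and input sizes $m_i$, possibly zero, and

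1. $E_{11}$ and $[\lambda E_{11}-A_{11},B_{11}]$ have full row rank for all $\lambda\in\mathbb C$, and $B_{11}$ has full column rank;
2. $E_{22}$ is invertible;
3. $[\lambda E_{33}-A_{33},B_{33}]$ has full column rank for all $\lambda\in\mathbb C$.

The form is *decoupled* if all off-diagonal blocks vanish.

We use the following facts from [2].

- **(F1)** Every system can be brought into QPFF by a P-feedback transformation, and the block sizes are unique [2, Thm. 3.12, Lem. 3.11].
- **(F2)** The transformation (2.1) replaces $\mathcal V^*,\mathcal W^*$ by $T^{-1}\mathcal V^*,T^{-1}\mathcal W^*$ [2, Lem. 4.3].
- **(F3)** A QPFF has $\mathcal V^*\cap\mathcal W^*=\mathbb R^{n_1}\times\{0\}$ and $\mathcal V^*=\mathbb R^{n_1+n_2}\times\{0\}$. For decoupled forms this is [2, Lem. 3.11]. The general case follows from (F2), since the decoupling in the proof of [2, Prop. 3.10] uses a block upper triangular $T$.

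A quasi PD-feedback form [2, Def. 4.9] becomes a QPFF with $m_1=0$ when its last two block rows are merged. In particular, a decoupled quasi PD-feedback form is a decoupled QPFF.

For a QPFF we group the columns of $P(s)$ as $(x_1,u_1,u_2)$, $x_2$, $(x_3,u_3)$. Then $P=(P_{ij})$ is block upper triangular, with
$$P_{11}=[sE_{11}-A_{11},-B_{11},0],\qquad P_{22}=sE_{22}-A_{22},\qquad P_{33}=[sE_{33}-A_{33},-B_{33}].\tag{2.3}$$

### 2.2 Robust systems

Throughout the paper we fix
$$0<\delta\le\tfrac12,\qquad\beta\ge1/\delta,\qquad1\le r\le\beta,\qquad\text{and put}\qquad K:=e^{1/(2\delta^2)}.$$
We write $a\lesssim b$ if $a\le\beta^cb$ for an absolute constant $c$. Since $\beta\ge2$, this notation absorbs constant factors. It never hides a dependence on the dimensions.

**Definition 2.2** (Robustness). A QPFF is a *robust QPFF* if

- **(R1)** $\|E\|\le1$ and $\|E_{22}^{-1}A_{22}\|\le1$;
- **(R2)** $\sigma(P_{ii}(\lambda))\ge\delta$ for $i=1,3$ and $|\lambda|\le1$;
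- **(R3)** $\|[A,B]\|\le\beta$ and $\sigma(E_{11}),\sigma(E_{22}),\sigma(B_{11})\ge1/\beta$;
- **(R4)** $\|E_{11}^\dagger[A_{11},B_{11}]\|\le r$, and $\sigma(P_{ii}(\lambda))\ge1/\beta$ for $i=1,3$ and $|\lambda|\le4r$.

A system is *robust* if some transformation (2.2) with $\|S^{\pm1}\|,\|R^{\pm1}\|\le\beta$ takes it to a robust QPFF.

**Remark 2.3.** Condition (R1) is achieved by rescaling the equations and the time. After that, every QPFF is robust for suitable parameters: choose $r$ first, and then $\delta$ and $\beta$ by compactness. So no structure is excluded, in particular neither higher index nor constrained or redundant inputs.

### 2.3 Weighted chains

Let $w_1,\dots,w_{p-1}>0$, and put $w_0=1$ and $w_p=0$. The *chain* of size $p$ with these weights is the matrix $W\in\mathbb R^{p\times p}$ with $We_k=w_ke_{k+1}$ for $k<p$ and $We_p=0$. The next lemma is the usual commutator computation for weighted shifts.

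**Lemma 2.4** (Margin of a chain). *If $w_{k-1}^2-w_k^2\ge\delta^2$ for $k=1,\dots,p$, then $\|[W,e_1]\|=1$ and*
$$[\lambda I-W,e_1]\,[\lambda I-W,e_1]^*\ge\delta^2I\qquad\text{for all }\lambda\in\mathbb C.$$

*Proof.* We have $WW^\top+e_1e_1^\top=\operatorname{diag}(w_{k-1}^2)$, which gives the norm, and $W^\top W=\operatorname{diag}(w_k^2)$. Hence the product in question equals $(\lambda I-W)^*(\lambda I-W)+\operatorname{diag}(w_{k-1}^2-w_k^2)$. $\square$

Put $N:=\lfloor\delta^{-2}\rfloor\ge4$. Let $W_N$ be the chain of size $N$ with $w_k^2=1-k/N$. It satisfies the assumption of Lemma 2.4. Up to scaling and the order of the basis, it is a finite section of the annihilation operator on the Bargmann–Fock space [1]. We set
$$a_k:=\prod_{i=0}^k\Big(1-\frac iN\Big)\quad(0\le k\le N),\qquad\omega:=w_1\cdots w_{N-1}=\sqrt{a_{N-1}}=\sqrt{N!/N^N}.$$
From $1-t\le e^{-t}$, from $N!\le e\sqrt N(N/e)^N$, and from $\delta^{-2}-1<N\le\delta^{-2}$ we obtain
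$$a_k\le e^{-k^2/(2N)},\qquad\omega\le e\,\delta^{-1/2}K^{-1}.\tag{2.4}$$

## 3. Sensitivity of the QPFF

In this section we ask how accurately a robust system must be known for its block sizes, consistency space and reachable space to be determined.

### 3.1 Lower bound

**Theorem 3.1** (Nearby systems with different forms). *Let $1\le j\le N-1$. There are $A\in\mathbb R^{(j+N)\times(j+N)}$ with $\|A\|\le1$ and unit vectors $b,b'$ with the following properties.*

*(i) The systems $[I,A,b]$ and $[I,A,b']$ are robust. Their reachable spaces have dimensions $j$ and $N$, and*
$$\|b-b'\|\le\sqrt{2a_j}\le\sqrt2\,e^{-j^2/(4N)}.$$

*(ii) If $j=N-1$, then $\|b-b'\|\le4\delta^{-1/2}K^{-1}$. In this case there is also a unit vector $b''$ with $\|b-b''\|\le4\delta^{-1/2}K^{-1}$ such that $[I,A,b'']$ is robust and has the same block sizes as $[I,A,b]$, while the gap between their reachable spaces is at least $\delta$.*

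*Proof.* We split $a_k=\xi_k+\eta_k$, where
$$\xi_k=\max\{a_k-a_j,0\},\qquad\eta_k=\min\{a_k,a_j\}.$$
Let $W_\xi$ be the chain of size $j$ with weights $\sqrt{\xi_k/\xi_{k-1}}$, and $W_\eta$ the chain of size $N$ with weights $\sqrt{\eta_k/\eta_{k-1}}$. Define
$$A=\begin{bmatrix}W_\xi&0\\0&W_\eta\end{bmatrix},\qquad b=\begin{pmatrix}e_1\\0\end{pmatrix},\qquad b'=\begin{pmatrix}\sqrt{\xi_0}\,e_1\\\sqrt{\eta_0}\,e_1\end{pmatrix}.$$
Both sequences are nonincreasing, so $\|A\|\le1$. Furthermore, $\|b-b'\|^2=2-2\sqrt{1-a_j}\le2a_j$. With (2.4) this gives both estimates for $\|b-b'\|$.

*Step 1: We give a criterion for robustness.* Let $v$ be a unit vector such that $v,Av,\dots,A^{p-1}v$ are nonzero and mutually orthogonal, and $A^pv=0$. Normalize these vectors and complete them to an orthogonal matrix $T$. Then $[I,T^\top AT,T^\top v]$ is a QPFF with void third block, $B_{11}=e_1$ and $\|A_{22}\|\le1$. Its block $A_{11}$ is the chain of size $p$ with weights $w_k=\|A^kv\|/\|A^{k-1}v\|$.

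If these weights satisfy the assumption of Lemma 2.4, then (R1)–(R4) hold. In that case $[I,A,v]$ is robust with $n_1=p$.

*Step 2: We apply the criterion to $b$.* Here $p=j$. Since $a_{k-1}-a_k=\frac kNa_{k-1}$, we have for $1\le k\le j$
$$w_k^2=\frac{\xi_k}{\xi_{k-1}}=1-\frac kN\theta_k,\qquad\theta_k=\Big(1-\frac{a_j}{a_{k-1}}\Big)^{-1}.$$
The numbers $\theta_k$ are at least $1$ and increase with $k$. Hence $w_{k-1}^2-w_k^2\ge\theta_k/N\ge\delta^2$.

*Step 3: We apply the criterion to $b'$.* For $k<N$ we have $A^kb'=(\sqrt{\xi_k}\,e_{k+1},\sqrt{\eta_k}\,e_{k+1})$, where the first component is zero for $k\ge j$. Also $A^Nb'=0$. These vectors are mutually orthogonal and have squared norms $a_k$. So the resulting chain is $W_N$, and (i) is proved.

*Step 4: We construct $b''$.* Let $j=N-1$. Then all weights of $W_\eta$ equal $1$. Put $b''=(\sqrt{\xi_0}\,e_1,\,\omega e_2)$, so that $\|b-b''\|=\|b-b'\|$. We have
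$$A^kb''=(\sqrt{\xi_k}\,e_{k+1},\ \omega e_{k+2})\quad(k\le N-2),\qquad A^{N-1}b''=0.$$
These vectors are again orthogonal with squared norms $a_k$. The resulting chain has size $N-1$ and $w_k^2=1-k/N$ for $k\le N-2$, so Step 1 applies.

Finally, the unit vector $A^{N-2}b''/\sqrt{a_{N-2}}$ has distance $\sqrt{a_{N-1}/a_{N-2}}=N^{-1/2}\ge\delta$ from $\mathbb R^{N-1}\times\{0\}$, which is the reachable space of $[I,A,b]$. $\square$

**Example 3.2.** Let $\delta=0.1$ and $j=99$. The systems have 199 states, and both controllable parts have distance at least $0.1$ from uncontrollability. The matrix $A$ has at most one nonzero entry in each row and column, and these entries lie in $[0.1,1]$. Nevertheless, a change of the input vector by less than $1.4\cdot10^{-21}$ moves $n_1$ from $99$ to $100$.

**Remark 3.3** (Consistency space). Transposing the pencils in Step 1 and reversing the order of the blocks shows that the input-free systems
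$$\dot z=A^\top z,\qquad0=v^\top z,\qquad v\in\{b,b',b''\},$$
are robust, with void first block. Their consistency spaces are the orthogonal complements of the reachable spaces above. So the same lower bounds hold for $\mathcal V^*$.

### 3.2 Upper bound

We now show that the exponent in Theorem 3.1(ii) is optimal among all robust systems.

**Theorem 3.4** (Stability of the QPFF). *There is an absolute constant $c$ with the following property. Let $[E,A,B]$ and $[E',A',B']$ in $\Sigma_{\ell,n,m}$ be robust, and put $\varepsilon=\|[E-E',A-A',B-B']\|$. Then the gap between their consistency spaces and the gap between their reachable spaces are at most*
$$\beta^c\,e^{1/(2\delta^2)}\,\varepsilon.$$
*If this number is less than $1$, then all block sizes $\ell_i,n_i,m_i$ of the two systems agree.*

*Proof.* Let $(S,R)$ and $(S',R')$ be as in Definition 2.2. Let $P$ and $P'$ be the pencils of the resulting robust QPFFs, each partitioned as in (2.3) with its own block sizes. Put $X=R'^{-1}R$ and $Y=S'S^{-1}$, partitioned accordingly. Then
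$$\Delta:=P'X-YP=S'\,[\,s(E'-E)-(A'-A),\ B-B'\,]\,R,\qquad\|\Delta\|\lesssim\varepsilon.$$

*Step 1: We show that the blocks of $X$ and $Y$ below the diagonal have norm $\lesssim K\varepsilon$.* The corresponding blocks of $\Delta$ give
$$\begin{aligned}P'_{33}X_{31}-Y_{31}P_{11}&=\Delta_{31},\\P'_{22}X_{21}-Y_{21}P_{11}&=\Delta_{21}-P'_{23}X_{31},\\P'_{33}X_{32}-Y_{32}P_{22}&=\Delta_{32}+Y_{31}P_{12}.\end{aligned}$$
By Lemma A.3(b), the first equation implies $\|X_{31}\|+\|Y_{31}\|\lesssim\varepsilon$, with no factor $K$. So the other two right-hand sides have norm $\lesssim\varepsilon$. The claim follows from Lemma A.2(b), applied to the second equation and to the transpose of the third.

*Step 2: We estimate the gaps.* Suppose that $\|M^{\pm1}\|,\|M'^{\pm1}\|\le\beta$. Let $\mathcal U$ and $\mathcal U'$ be spanned by the first $k$ columns of $M$ and the first $k'$ columns of $M'$. Let $\tau$ be the norm of the submatrix of $M'^{-1}M$ with row indices $>k'$ and column indices $\le k$. Writing $x=M'(M'^{-1}M)M^{-1}x$, we see that every unit vector $x\in\mathcal U$ is within $\beta^2\tau$ of $\mathcal U'$.

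We apply this to

- $M=T$, with the first block column and with the first two block columns;
- $M=S^{-1}$, with the first block column and with the first two block columns;
- $M=V$, with the first two block columns.

The matrices $T'^{-1}T$ and $V'^{-1}V$ are submatrices of $X$. So in each case Step 1 gives $\tau\lesssim K\varepsilon$. The two systems may be interchanged, hence all five gaps are $\lesssim K\varepsilon$. By (F2) and (F3), the two subspaces obtained from $T$ are the reachable space and the consistency space.

*Step 3: We compare the block sizes.* In a robust QPFF, $B_{11}$ and $B_{33}$ have left inverses of norm at most $\beta$, and $\|B_{13}\|\le\beta$. Transforming back, we obtain $\operatorname{dist}(u,\ker B)\lesssim\|Bu\|$ for all $u$, and likewise for $B'$. So the gap between $\ker B$ and $\ker B'$ is $\lesssim\varepsilon$.

If all six gaps are less than $1$, then the numbers $n_1$, $n_1+n_2$, $\ell_1$, $\ell_1+\ell_2$, $m_1+m_2$ and $m_2=\dim\ker B$ are the same for both systems. $\square$

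**Remark 3.5** (Required accuracy). Suppose that a robust system is known up to an error of norm $2^{-t}$. By Theorems 3.1 and 3.4, the threshold for $t$ beyond which the block sizes are always determined, in all dimensions, is
$$\frac{\log_2e}{2\delta^2}+O(\log\beta).$$
This is a statement about the information in the data. The lower bound applies to every algorithm, and the upper bound does not assert that an efficient one exists.

## 4. Decoupling of the QPFF

We now assume that the system is known exactly and ask for a well-conditioned transformation to decoupled form. Bounding such a transformation from below by a projector, and from above by scaling its block columns, is classical; see [4]. Here the projectors are not unique, so the lower bound must hold for all of them.

### 4.1 Lower bound

Let $p=2N-3$, and let $J\in\mathbb R^{p\times p}$ be the chain with all weights equal to $1$. For $x,z\in\mathbb R^N$ and $y\in\mathbb R^p$ consider
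$$\begin{aligned}\dot x&=W_Nx+e_Ny_p+e_1u,\\\dot y&=Jy+e_1z_N,\\\dot z&=W_N^\top z,\qquad0=z_1.\end{aligned}\tag{4.1}$$

**Theorem 4.1** (Cost of decoupling, lower bound). *The system (4.1), which lies in $\Sigma_{4N-2,\,4N-3,\,1}$, is a robust QPFF. Every PD-feedback transformation (2.1) that takes it to a decoupled QPFF satisfies*
$$\operatorname{cond}T\ \ge\ \frac{N^N}{N!}\ \ge\ \frac\delta8\,e^{1/\delta^2}.$$
*If $z$ is deleted together with its equations and the constraint, or if $x$ and $u$ are deleted together with the equations for $x$, then the system remains a robust QPFF, and every such transformation satisfies $\operatorname{cond}T\ge\frac13\delta^{1/2}e^{1/(2\delta^2)}$.*

*Proof.* *Step 1: We show robustness.* We have $P_{11}=[sI-W_N,-e_1]$, $P_{22}=sI-J$ and $P_{33}=P_{11}^\top$. The block diagonal part and the off-diagonal part of $[A,B]$ each have norm at most $1$, so $\|[A,B]\|\le2\le\beta$. The remaining conditions follow from Lemma 2.4. The same applies to the two smaller systems.

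*Step 2: We associate a projector with the transformation.* By (F2) and (F3), the decoupled form has the same state block sizes as (4.1), and $T$ is block upper triangular. Put
$$\Phi=T\operatorname{diag}(0,I_p,0)\,T^{-1},\qquad\Psi=S^{-1}\operatorname{diag}(0,I_p,0)\,S,$$
where the partitions are those of the decoupled form. Then $\|\Phi\|\le\operatorname{cond}T$. The matrix $\Phi$ is block upper triangular and $\Phi^2=\Phi$, so
$$\Phi=\begin{bmatrix}0&G&GF\\0&I&F\\0&0&0\end{bmatrix}\qquad\text{for some }G\in\mathbb R^{N\times p},\ F\in\mathbb R^{p\times N}.$$

*Step 3: We derive equations for $G$ and $F$.* Since the transformed system is decoupled, we have $\Psi B=0$ and
$$\Psi(E+BF_DT^{-1})=(E+BF_DT^{-1})\Phi,\qquad\Psi(A+BF_PT^{-1})=(A+BF_PT^{-1})\Phi.$$
Thus there are row vectors $k_D,k_P$ with
$$\Psi E=E\Phi+Bk_D,\qquad\Psi A=A\Phi+Bk_P.\tag{4.2}$$
Write
$$E=\begin{bmatrix}I\\0\end{bmatrix},\qquad A=\begin{bmatrix}\hat A\\d^\top\end{bmatrix},\qquad B=\begin{bmatrix}b\\0\end{bmatrix},$$
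where $b$ and $d$ are the unit vectors belonging to the first coordinates of $x$ and of $z$. Let $[\Psi_0,\psi]$ consist of the first $n$ rows of $\Psi$. Then (4.2) gives $\Psi_0=\Phi+bk_D$ and $\Psi_0\hat A+\psi d^\top=\hat A\Phi+bk_P$. Hence
$$\Phi\hat A-\hat A\Phi=b\,(k_P-k_D\hat A)-\psi d^\top.$$
So this commutator vanishes outside one row and one column. Its blocks $(1,2)$ and $(2,3)$ are
$$GJ-W_NG-e_Ne_p^\top\qquad\text{and}\qquad e_1e_N^\top+FW_N^\top-JF.$$
The former vanishes outside its first row, and the latter outside its first column.

*Step 4: We compute one entry of $\Phi$.* Let $g_k$ be the rows of $G$ and $f_k$ the columns of $F$. By Step 3,
$$w_{N-1}g_{N-1}=g_NJ-e_p^\top,\qquad w_{N-1}f_{N-1}=Jf_N-e_1,$$
$$w_{k-1}g_{k-1}=g_kJ,\qquad w_{k-1}f_{k-1}=Jf_k\qquad(2\le k\le N-1).$$
Therefore
$$\omega g_1=(g_NJ-e_p^\top)J^{N-2},\qquad\omega f_1=J^{N-2}(Jf_N-e_1).\tag{4.3}$$
Since $2N-4=p-1$ and $J^p=0$, the unknown vectors $g_N$ and $f_N$ drop out of the product:
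$$\omega^2g_1f_1=(g_NJ-e_p^\top)J^{p-1}(Jf_N-e_1)=e_p^\top J^{p-1}e_1=1.$$
So $\Phi$ has the entry $\omega^{-2}=N^N/N!$, and (2.4) gives the first claim.

*Step 5: We treat the smaller systems.* If $z$ is deleted, the same argument yields the first identity in (4.3), and hence $\omega g_1e_{N-1}=-1$. If $x$ and $u$ are deleted, it yields the second, and hence $\omega e_{N-1}^\top f_1=-1$. In both cases $\|\Phi\|\ge1/\omega$, and (2.4) completes the proof. $\square$

**Example 4.2.** For $\delta=0.1$, the system (4.1) has 397 states, and all its nonzero coefficients lie in $[0.1,1]$. It is already in QPFF. Yet every transformation to a decoupled quasi P-feedback or quasi PD-feedback form has $\operatorname{cond}T>10^{42}$, however large the feedback gains are allowed to be.

### 4.2 Upper bound

**Theorem 4.3** (Cost of decoupling, upper bound). *There is an absolute constant $c$ such that every robust system can be brought into decoupled QPFF by a P-feedback transformation (2.2) with*
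$$\operatorname{cond}S,\ \operatorname{cond}R\ \le\ \beta^c\cdot\begin{cases}e^{1/\delta^2}&\text{in general},\\e^{1/(2\delta^2)}&\text{if }n_1=0\text{ or }n_3=0,\\1&\text{if }n_2=0.\end{cases}$$

*Proof.* At the cost of a factor $\beta^2$ we may assume that the system is a robust QPFF. We follow the elimination scheme of [2, Prop. 3.10] and keep track of norms. For $i=1,3$ put $\kappa_i=K$ if $n_in_2\ne0$, and $\kappa_i=1$ otherwise. It suffices to achieve condition numbers $\lesssim\kappa_1\kappa_3$. We abbreviate $C_{ij}=sE_{ij}-A_{ij}$.

*Step 1: We eliminate the constrained input.* Let $\Pi=I-B_{33}B_{33}^\dagger$ and $Q=\Pi C_{33}$. For all complex $\lambda$ and $x$,
$$\|Q(\lambda)x\|=\min_u\|C_{33}(\lambda)x-B_{33}u\|.$$
So $Q(\lambda)$ has full column rank and inherits the margins of $P_{33}$ in (R2) and (R4). Also $\|B_{33}^\dagger\|\le\beta$.

*Step 2: We solve three Sylvester equations.* Consider, in this order,
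$$\begin{aligned}P_{11}G+G_SP_{22}&=-C_{12},\\P_{22}F+F'Q&=-C_{23},\\P_{11}H+H'Q&=-C_{13}-C_{12}F+B_{13}B_{33}^\dagger C_{33}.\end{aligned}\tag{4.4}$$
For a void equation we take the zero solution. By Lemma A.2(a), the first equation has a solution of norm $\lesssim\kappa_1$. By the same lemma applied to the transpose, the second has a solution of norm $\lesssim\kappa_3$. The third right-hand side then has norm $\lesssim\kappa_3$, and Lemma A.3(a) gives a solution of norm $\lesssim\kappa_3$.

*Step 3: We assemble the transformation.* Put $F_S=F'\Pi$ and $H_S=H'\Pi-B_{13}B_{33}^\dagger$, so that $F_SB_{33}=0$ and $H_SB_{33}=-B_{13}$. In the grouping (2.3) define
$$U_R=\begin{bmatrix}I&G&[H,0]\\0&I&[F,0]\\0&0&I\end{bmatrix},\qquad U_S=\begin{bmatrix}I&-G_S&-H_S\\0&I&-F_S\\0&0&I\end{bmatrix}.$$
Then (4.4) yields $PU_R=U_S\operatorname{diag}(P_{11},P_{22},P_{33})$. The columns of $U_R$ that belong to inputs are columns of the identity matrix. Hence $U_R$ has the form (2.2) in the original order of the variables.

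*Step 4: We rescale.* Let $D=\operatorname{diag}(I,\kappa_1^{-1}I,\kappa_3^{-1}I)$, with block sizes as required, and put $R=U_RD$ and $S=(U_SD)^{-1}$. Then $R$ still has the form (2.2), and $SPR=\operatorname{diag}(P_{11},P_{22},P_{33})$.

Both $U=U_R$ and $U=U_S$ satisfy $\|U_{12}\|\lesssim\kappa_1$ and $\|U_{13}\|,\|U_{23}\|\lesssim\kappa_3$. Thus $\|UD\|\lesssim1$, while
$$(UD)^{-1}=\begin{bmatrix}I&-U_{12}&U_{12}U_{23}-U_{13}\\0&\kappa_1I&-\kappa_1U_{23}\\0&0&\kappa_3I\end{bmatrix}$$
has norm $\lesssim\kappa_1\kappa_3$. $\square$

Since $\operatorname{cond}T\le\operatorname{cond}R$, Theorem 4.1 shows that both exponents in Theorem 4.3 are optimal.

## 5. Conclusion

For robust systems, the QPFF can be identified and decoupled with bounds independent of the size of the system. Up to powers of $\beta$, identification requires accuracy $e^{-1/(2\delta^2)}$ in the worst case, and decoupling requires condition number $e^{1/\delta^2}$. Neither sparsity nor a single input avoids these rates, and derivative feedback does not lower the second. We have not optimized the powers of $\beta$. Our examples have dimension of order $\delta^{-2}$, and we have not determined the worst case in smaller dimensions.

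## A. Norm estimates for linear matrix equations

All pencils in this appendix have real coefficients. We first construct an analytic right inverse. The method is weighted $L^2$ division in the spirit of Hörmander [8] and Skoda [10]. For a pencil it reduces to one commutator estimate.

**Lemma A.1** (Analytic right inverse). *Let $P(s)=sE-A$ be a $p\times q$ pencil with $\|E\|\le1$ and $P(\lambda)P(\lambda)^*\ge\delta^2I$ for $|\lambda|\le1$. Then there are $G_0,G_1,\ldots\in\mathbb R^{q\times p}$ with*
$$-AG_0=I,\qquad EG_{k-1}=AG_k\quad(k\ge1),\qquad\sum_{k\ge0}\|G_k\|\le82\,\delta^{-5}K.\tag{A.1}$$

*Proof.* Put $\varrho=1+\delta^3$, $\delta_0=\delta-\delta^3$ and $h=\delta_0^2(1-\delta^2)$. Since $\|E\|\le1$, we have $P(\lambda)P(\lambda)^*\ge\delta_0^2I$ for $|\lambda|\le\varrho$.

*Step 1: We choose a Hilbert space.* Let $\mu$ be the rotation invariant probability measure on the disc $|\lambda|\le\varrho$ with $\mu\{|\lambda|^2>t\}=e^{-t/h}$ for $0\le t<\varrho^2$. It has mass $e^{-\varrho^2/h}$ on the boundary circle. Its moments $\mu_k=\int|\lambda|^{2k}d\mu$ satisfy
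$$\mu_k\ge\varrho^{2k}e^{-\varrho^2/h},\qquad\mu_{k+1}=(k+1)\int_0^{\varrho^2}t^ke^{-t/h}\,dt=(k+1)h\big(\mu_k-\varrho^{2k}e^{-\varrho^2/h}\big).$$
Hence
$$\nu_k:=\frac{\mu_{k+1}}{\mu_k}=(k+1)h(1-\pi_k),\qquad\text{where }\pi_k=\frac{\varrho^{2k}e^{-\varrho^2/h}}{\mu_k}.$$
The sequence $(\pi_k)$ is nondecreasing, because $\mu_{k+1}\le\varrho^2\mu_k$. With $\nu_{-1}=0$ it follows that $\nu_k-\nu_{k-1}\le h$ for all $k\ge0$.

Let $\mathcal H$ be the closure in $L^2(\mu)$ of the polynomials in $\lambda$, and let $Z$ be multiplication by $\lambda$ on $\mathcal H$. In the orthonormal basis $\lambda^k/\sqrt{\mu_k}$, the operator $Z$ is the shift with weights $\sqrt{\nu_k}$. Therefore
$$Z^*Z-ZZ^*=\operatorname{diag}(\nu_k-\nu_{k-1})\le hI.$$

*Step 2: We show that multiplication by $P$ has a bounded right inverse.* Denote this operator by $\mathbf P:\mathcal H^q\to\mathcal H^p$. For $f\in\mathcal H^p$ put $v=E^\top f$ and $w=A^\top f$. Then $\mathbf P^*f=Z^*v-w$, and
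$$\|\mathbf P^*f\|^2=\|Z^*v\|^2-2\operatorname{Re}\langle v,Zw\rangle+\|w\|^2,$$
$$\int\|P(\lambda)^*f(\lambda)\|^2d\mu=\|Zv\|^2-2\operatorname{Re}\langle v,Zw\rangle+\|w\|^2.$$
The integral is at least $\delta_0^2\|f\|^2$. By Step 1, $\|Zv\|^2-\|Z^*v\|^2\le h\|v\|^2\le h\|f\|^2$. Thus
$$\|\mathbf P^*f\|^2\ge(\delta_0^2-h)\|f\|^2=\delta^2\delta_0^2\|f\|^2.$$
So $\mathbf P^*(\mathbf P\mathbf P^*)^{-1}$ is a right inverse of $\mathbf P$ with norm at most $1/(\delta\delta_0)$.

*Step 3: We estimate the coefficients.* Apply this right inverse to a constant function $y\in\mathbb C^p$ and write the result as $\sum_k\lambda^kG_ky$. Comparing coefficients gives the identities in (A.1). Moreover,
$$\|G_k\|\le\frac{\mu_k^{-1/2}}{\delta\delta_0}\le\frac{\varrho^{-k}e^{\varrho^2/(2h)}}{\delta\delta_0},\qquad\text{so}\qquad\sum_k\|G_k\|\le\frac{\varrho}{1-\delta^2}\,\delta^{-5}e^{\varrho^2/(2h)}.$$
Here $\varrho/(1-\delta^2)\le3/2$. With $t=\delta^2\le1/4$ we also have
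$$\frac{\delta^2\varrho^2}{h}\le\frac{(1+t/2)^2}{(1-t)^3}\le1+8t,$$
because the middle expression is convex in $t$ and equals $1$ at $t=0$ and $3$ at $t=1/4$. So the sum is at most $\frac32e^4\delta^{-5}K\le82\,\delta^{-5}K$. Finally, replace each $G_k$ by its real part. $\square$

The next lemma treats the equations that involve the second block of a QPFF.

**Lemma A.2** (Coupling with an ODE). *Let $P$ be as in Lemma A.1. Let $P_2=sE_2-A_2$ be the block $P_{22}$ of a robust QPFF, or its transpose.*

*(a) For every pencil $C$ of suitable size there are real $X,Y$ with $PX+YP_2=C$ and $\|X\|+\|Y\|\lesssim K\|C\|$.*

*(b) All real $X,Y$ of suitable sizes satisfy $\|X\|+\|Y\|\lesssim K\,\|P_2X+YP\|$.*

*Proof.* Put $M=E_2^{-1}A_2$. Then $\|M^k\|\le\beta$ for all $k\ge0$. For $P_{22}$ this follows from (R1). For the transpose it follows from (R1), (R3) and $(M^k)^\top=E_{22}(E_{22}^{-1}A_{22})^kE_{22}^{-1}$.

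(a) Write $C=sC_1-C_0$ and $L=C_1M-C_0$. Define
$$X=\sum_{k\ge0}G_kLM^k,\qquad Y=(C_1-EX)E_2^{-1}.$$
By (A.1), these matrices obey the stated bound and $EXM-AX=L$. Hence $EX+YE_2=C_1$ and $AX+YA_2=C_1M-L=C_0$.

(b) Write $P_2X+YP=sC_1-C_0$ and $\tilde Y=E_2^{-1}Y$. Then $X=E_2^{-1}C_1-\tilde YE$ and
$$M\tilde YE-\tilde YA=L:=ME_2^{-1}C_1-E_2^{-1}C_0.$$
By (A.1), $\sum_kM^kLG_k=\tilde Y$. This bounds $\tilde Y$, and hence $Y$ and $X$. $\square$

Between the first and the third block no exponential factor occurs. The proof uses the $\bar\partial$-correction known from Hörmander's treatment of the corona problem [9].

**Lemma A.3** (Coupling of the outer blocks). *Let $P=sE-A$ and $Q$ be pencils of norm at most $2\beta$. Assume that $\beta^{-2}I\le EE^\top\le I$, that $\|E^\dagger A\|\le r$, and that*
$$P(\lambda)P(\lambda)^*\ge\beta^{-2}I,\qquad Q(\lambda)^*Q(\lambda)\ge\beta^{-2}I\qquad\text{for }|\lambda|\le4r.$$

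*(a) For every pencil $C$ of suitable size there are real $X,Y$ with $PX+YQ=C$ and $\|X\|+\|Y\|\lesssim\|C\|$.*

*(b) All real $X,Y$ of suitable sizes satisfy $\|X\|+\|Y\|\lesssim\|QX+YP\|$.*

*Proof.* *Step 1: We construct a smooth right inverse of $P$.* Write $\bar\partial=\partial/\partial\bar\lambda$. Choose a smooth function $\chi:\mathbb C\to[0,1]$ with compact support in $|\lambda|<4r$, with $\chi=1$ on $|\lambda|\le2r$, and with $|\bar\partial\chi|\le1$. Define
$$\Gamma(\lambda)=\chi(\lambda)P(\lambda)^\dagger+\big(1-\chi(\lambda)\big)(\lambda I-E^\dagger A)^{-1}E^\dagger,$$
where a term is read as zero if its scalar factor vanishes.

Since $EE^\dagger=I$, we have $P(\lambda)=E(\lambda I-E^\dagger A)$, and hence $P\Gamma=I$ on $\mathbb C$. The function $\Gamma$ is smooth, has norm at most $\beta$, and is $O(1/|\lambda|)$ at infinity.

The derivative $\Theta=\bar\partial\Gamma$ has compact support in $|\lambda|<4r$ and satisfies $P\Theta=0$. On this disc,
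$$\bar\partial P^\dagger=(I-P^\dagger P)E^\top(PP^*)^{-1},$$
so $\|\Theta(\lambda)\|\le\beta^2+2\beta$.

For smooth $\varphi$ supported in this disc, we use the Cauchy transform
$$(\mathcal C\varphi)(\lambda)=\frac1\pi\int\frac{\varphi(\zeta)}{\lambda-\zeta}\,d\mathrm{area}(\zeta).$$
It is smooth, is $O(1/|\lambda|)$ at infinity, and satisfies
$$\bar\partial\,\mathcal C\varphi=\varphi,\qquad\|(\mathcal C\varphi)(0)\|\le8r\sup\|\varphi\|.\tag{A.2}$$

*Step 2: We prove (a).* Put
$$\Lambda=\mathcal C(\Theta CQ^\dagger),\qquad X=\Gamma C-\Lambda Q,\qquad Y=P\Lambda.$$
Then $PX+YQ=C$. Since $Q^\dagger Q=I$ on the support of $\Theta$ and $P\Theta=0$, we have $\bar\partial X=0$ and $\bar\partial Y=0$. Both functions are bounded on $\mathbb C$, so they are constant by Liouville's theorem. Evaluating them at $\lambda=0$ and using (A.2) gives the bound. Their real parts solve the same equation.

*Step 3: We prove (b).* Put $C=QX+YP$. Multiplying by $\Theta$ from the right gives $X\Theta=Q^\dagger C\Theta$, so $\sup\|X\Theta\|\lesssim\|C\|$. The function $\Gamma-\mathcal C\Theta$ is entire and vanishes at infinity, hence it is zero. Therefore $X\Gamma=\mathcal C(X\Theta)$, and (A.2) gives $\|X\Gamma(0)\|\lesssim\|C\|$. The claim now follows from
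$$Y=C(0)\Gamma(0)-Q(0)X\Gamma(0),\qquad X=Q(0)^\dagger\big(C(0)-YP(0)\big).\qquad\square$$
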